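# THE LIMITING COST OF A WRONG SMOOTH PRIOR IN SEQUENTIAL DESIGN

Claude

*Autonomous unpublished manuscript*

## Introduction

A statistician assigns $N$ trials, one at a time, to $K$ machines with unknown probabilities of success $\theta=(\theta_1,\dots,\theta_K)$, and wants as many successes as possible. Karlin and Johnson [6] (see also [2]) studied two machines under an arbitrary, possibly dependent, prior distribution. They found that the Bayes strategy depends on the prior in an intricate way, and they ended by asking about strategies which make no use of it. Behind this lies a quantitative question: how many successes is knowledge of the prior worth?

We answer this question for fixed $K$, as $N\to\infty$, for *regular* densities. These are the Hölder continuous densities on $[0,1]^K$ which are bounded below by a constant times a power of the distance to the boundary. The machines need not be independent.

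Let $\theta^*=\max_a\theta_a$, let $\theta^a$ be $\theta$ with its $a$-th coordinate raised to $\theta^*$, and let $I$ be the Bernoulli Kullback–Leibler divergence. Suppose that $f$ and $g$ are regular and $f/g$ is bounded. If $f$ is the true prior, then the expected number of successes lost by following a Bayes strategy for $g$, instead of one for $f$, converges to the finite number

$$
D(f,g)=\sum_{a=1}^K\int_{\theta_a<\theta^*}\frac{\theta^*-\theta_a}{I(\theta_a,\theta^*)}\,(u_a-1-\log u_a)\,f(\theta)\,d\theta,
\qquad u_a=\frac{f(\theta^a)\,g(\theta)}{f(\theta)\,g(\theta^a)}. \tag{1}
$$

In particular, the Bayes strategy for the uniform prior is within a bounded, explicit amount of the optimum for every regular prior.

The closest earlier result is that of Lai [8]; see also [7]. For suitably smooth priors he showed that the Bayes regret is asymptotic to a constant times $(\log N)^2$, and that a rule which ignores the prior attains this. That bounds the worth of the prior by $o((\log N)^2)$. Lattimore [10] showed that the Bayes strategy for two normal populations has regret of the right order under any nondegenerate independent normal priors. The sensitivity bounds of [11, 14] concern Thompson sampling and related rules. They do not assume a smooth density, but they grow as a power of $N$.

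The form of our results is modelled on the theorem of Clarke and Barron [4] for logarithmic loss. Expansions of similar precision are known in sequential testing [5, 12, 13]. The new difficulty here is that almost all of the regret comes from nearly tied machines, for which the optimal strategy is unknown. We show that this part is linear in the prior up to $o(1)$, so that it need not be computed.

§1 and §2 collect the tools. In §3 we show that a fixed opening can be played at vanishing cost, and in §4 we evaluate the position it leaves. §5 gives an expansion of the Bayes regret and deduces (1). In §6 we find the limiting value of the game in which nature chooses the prior from a uniformly regular family. We also show that no strategy has bounded loss for all priors that are merely positive and continuous. No rate of convergence is claimed.

## §1. Formulation and Preliminary Estimates

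Fix $K\ge2$. Machine $a$ carries a sequence of independent outcomes with probability of success $\theta_a$, revealed in order as the machine is used. Given $\theta$, the sequences are independent. Put $\Delta_a=\theta^*-\theta_a$. If a strategy $S$ uses machine $a$ in $T_a$ trials, its regret is

$$r_S(\theta)=\sum_a\Delta_aE_\theta T_a .$$

For a finite measure $\mu$ on the cube, let $R_n(\mu)$ be the minimum of $\int r_S\,d\mu$ over strategies for $n$ trials. We identify a function $f$ with the measure $f\,d\theta$. The expected number of successes by which an $N$-trial strategy $S$ falls short of the optimum under the prior $f$ is

$$\operatorname{Loss}_N(f,S)=\int r_Sf\,d\theta-R_N(f).$$

Let $\beta(\theta)=\min_a\min(\theta_a,1-\theta_a)$. For $0<\alpha\le1$ and $B\ge1$, let $\mathcal F(\alpha,B)$ be the class of functions with

$$\beta(\theta)^B/B\le f(\theta)\le B,\qquad |f(\theta)-f(\theta')|\le B\max_a|\theta_a-\theta'_a|^\alpha .$$

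A function is *regular* if it lies in one of these classes; it need not integrate to one. Positive Lipschitz densities on the closed cube are regular. So are products of beta densities with parameters at least 1, and finite mixtures and posteriors of regular densities.

Write $f^a(\theta)=f(\theta^a)$ and $\delta_a=\log(f^a/f)$. Put $w_a=\Delta_a/I(\theta_a,\theta^*)$ if $\Delta_a>0$, and $w_a=0$ otherwise. Define

$$H(f)=\sum_a\int w_a\,f\,\delta_a\,d\theta .$$

Positive constants $c,C$ depend only on $K,\alpha,B$. For $f\in\mathcal F(\alpha,B)$,

$$w_a\le 1/(2\Delta_a),\qquad |\delta_a|\le C\log(2/\beta),\qquad f|\delta_a|\le C\Delta_a^\alpha\log(2/\beta). \tag{2}$$

The first bound is Pinsker's inequality, and the second follows from $\beta(\theta^a)\ge\beta(\theta)$. For the third, if $f^a\ge f/2$ then $f|\delta_a|\le2|f^a-f|$, and otherwise $f\le2B\Delta_a^\alpha$. By Hölder's inequality, $\Delta_a^{\alpha-1}\log^2(2/\beta)$ is integrable over $\{\Delta_a>0\}$. Hence $H$ is bounded on $\mathcal F(\alpha,B)$ and continuous there under uniform convergence.

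We use the scales

$$\lambda=\log N,\quad h=\log\lambda,\quad \ell=h^3,\quad L=\lambda-\ell,\quad m=\lceil e^{h^2}\rceil,\quad M=m^{12},\quad\gamma=m^{-5}.$$

In the list $h,\lambda,m,e^\ell,N$, each term eventually exceeds every fixed power of its predecessor. We always take $N$ large. The letter $\varepsilon$ stands for a bound of the form $C\lambda^{-c}$, which may change from one occurrence to the next. Thus a power of $h$ times $\varepsilon$ is again an $\varepsilon$.

Let $d$ be the Hellinger metric, $d(p,q)^2=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$. We need the following standard facts, in which $d=d(p,q)$:

$$\max\{2(p-q)^2,\,d^2\}\le I(p,q)\le\frac{(p-q)^2}{q(1-q)}, \tag{3}$$

$$I(p,q)\le Ch^2d^2\quad\text{if } 1/m\le q\le1-1/m, \tag{4}$$

$$c\,|p-q|\le d\sqrt{p(1-p)}+d^2\le C\,|p-q| . \tag{5}$$

Here (4) follows from $u\log u-u+1\le C(1+\log^+u)(\sqrt u-1)^2$. Inequality (5) holds because $d^2$ is comparable to $(p-q)^2/(p(1-p)+|p-q|)$. The laws of $k$ outcomes under $p$ and under $q$ differ by at most $d\sqrt k$ in total variation. Finally, if $x$ is the frequency of success in $n$ outcomes, Chernoff's bound gives

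$$P_p\{nI(x,p)>z\}\le2e^{-z}. \tag{6}$$

Put

$$G(\theta)=\sum_{a\ne b}\min\{N|\theta_a-\theta_b|,\ 13\lambda/|\theta_a-\theta_b|\}.$$

**Lemma 1.** *(i) For any subset of the machines there is a strategy, called the safe strategy, whose regret in at most $N$ trials, relative to the best machine of the subset, is at most $G$. Moreover*

$$G\le C\sqrt{N\lambda},\qquad\int G\,d\theta\le C\lambda^2,\qquad\int_{\beta<z}G\,d\theta\le Cz\lambda^2 .$$

*(ii) If $n\le n'$, then $R_n(\mu)\le R_{n'}(\mu)\le(n'/n)R_n(\mu)$.*

*Proof:* For the rule UCB1, a machine with gap $\Delta>0$ contributes at most $8\Delta^{-1}\log n+(1+\pi^2/3)\Delta$ to the regret in $n$ trials [1, Theorem 1 and its proof]. It also contributes at most $n\Delta$. This gives the bound $G$. To estimate the last integral, fix a term of $G$ and a coordinate within $z$ of the boundary, and integrate first over a member of the pair other than that coordinate. The other two bounds are immediate.

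The first inequality in (ii) follows by truncation. For the second, follow an optimal strategy for $n$ trials, choose one of those trials uniformly at random, and use its machine thereafter. ∎

## §2. A One-Sided Stopping Problem

Fix $0<p<s<1$. Let $Y_j$ be the logarithm of the likelihood ratio of $p$ to $s$ for the first $j$ outcomes of one machine. Under $p$ this is a random walk with mean step $I=I(p,s)$, and its steps are at most $J=\log(1/(1-s))$. Define

$$\psi(y)=\inf_\tau E_p\big[I\tau+e^{y-Y_\tau}\big]=\inf_\tau\big[IE_p\tau+e^yP_s(\tau<\infty)\big],$$

over stopping times $\tau\ge0$ with $E_p\tau<\infty$. This problem was solved by Lorden [12]. We prove the properties that we need.

**Lemma 2.**

*(i) $y^+\le\psi(y)\le\min(e^y,\ y^++J+1)$.*

*(ii) For every bounded stopping time $\nu$, $\psi(y)\le E_p[I\nu+\psi(y-Y_\nu)]$. There is a $y_0\ge0$ such that, for every $y$, the infimum is attained by $\tau=\min\{j\ge0:Y_j\ge y-y_0\}$.*

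*(iii) $\psi$ is nondecreasing, with Lipschitz constant at most $2(J+2)$.*

*(iv) For almost every $(p,s)$, $\psi(y)-y$ has a finite limit as $y\to\infty$.*

*Proof:* By Wald's identity and Jensen's inequality, the cost of $\tau$ is at least $z+e^{y-z}$, where $z=IE_p\tau\ge0$. This gives the lower bound in (i), and shows that $\psi(y)=e^y$ for $y\le0$. The upper bounds come from stopping at once and from stopping when $Y_j\ge y^+$.

The optimality equation is $\psi(y)=\min\{e^y,\ I+E_p\psi(y-Y_1)\}$. Hence $Ij+\psi(y-Y_j)$ is a submartingale, which is the first assertion of (ii). As a function of $e^y$, $\psi$ is nondecreasing and concave, and $e^{-y}\psi(y)$ is nonincreasing. So the set where $\psi(y)=e^y$ is a half-line $(-\infty,y_0]$ with $0\le y_0<\infty$. The submartingale is a martingale up to the stated $\tau$, which has finite mean. Fatou's lemma shows that $\tau$ is optimal.

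By concavity in $e^y$, the right derivative satisfies $(1-e^{-1})\psi'(y)\le\psi(y)-\psi(y-1)\le J+2$. This proves (iii).

For $y>y_0$, let $\xi=Y_\tau-(y-y_0)\in[0,J]$. Then $\psi(y)=y-y_0+E_p[\xi+e^{y_0-\xi}]$. By the renewal theorem, the excess of a nonarithmetic random walk with finite positive mean over a level tending to infinity converges in law [15, Chapter 2]. The ratio of the two possible steps of $Y$ is a nonconstant analytic function of $p$. The walk is therefore nonarithmetic for almost every $(p,s)$, and (iv) follows. ∎

## §3. An Opening Common to All Regular Priors

A machine with frequency of success $x$ in $n\ge1$ trials is given the *index*

$$\max\{q\in[x,1]:nI(x,q)\le L\},$$

and an untried machine has index 1. This is an upper confidence bound of the kind used in [3, 8]. The *opening* uses at each trial the lowest-numbered machine of largest index. It ends as soon as some machine has been used $M$ times.

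Let $\omega$ be the history of the opening and $n_a$ the number of its trials on machine $a$. Let $x_{a,j}$ be the frequency of success in the first $j$ outcomes of that machine, and $x_a=x_{a,n_a}$.

We write $\bar E$ and $\bar P$ for expectation and probability when $\theta$ is uniform on the cube. The posterior given $\omega$ is then a product $Q=\prod_aQ_a$ of beta distributions, with densities

$$q_a(t)=q_a(x_a)\,e^{-n_aI(x_a,t)},\qquad1\le q_a(x_a)\le n_a+1 \tag{7}$$

(and $q_a=1$ if $n_a=0$). Under the prior $f$, the least expected regret in $n$ further trials is $\bar E R_n(fQ)$.

The next lemma shows that, apart from a negligible error, a Bayes strategy eventually makes every trial of an inferior machine that the opening makes. The proof uses the change of measure of Lai and Robbins [9].

**Lemma 3.** *Uniformly for $f\in\mathcal F(\alpha,B)$,*

$$R_N(f)=\int E_\theta\Big[\sum_a\Delta_an_a\Big]f\,d\theta+\bar ER_N(fQ)+o(1).$$

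*Proof:* Playing the opening and continuing optimally gives the upper bound for $R_N(f)$.

For the lower bound, let $S$ be a nonrandomized Bayes strategy for $f$, with counts $T_a$ on the same outcome sequences. After the opening, run $S$ from its beginning. Supply a recorded outcome whenever one is available, and make a real trial otherwise. This continuation makes $(T_a-n_a)^+$ real trials on machine $a$, and at least $N-KM$ in all. Therefore

$$\int E_\theta\Big[\sum_a\Delta_an_a\Big]f\,d\theta+\bar ER_{N-KM}(fQ)\le R_N(f)+BM\sum_a\int_{\Delta_a>0}P_\theta(T_a<n_a)\,d\theta .$$

By Lemma 1, both $R_N(f)$ and $\bar ER_N(fQ)$ are at most $C\lambda^2$, and replacing $N-KM$ by $N$ changes the left side by $o(1)$. It remains to show that each integral on the right is $o(1/M)$. The set $\beta<M^{-2}$ has measure at most $2KM^{-2}$ and may be ignored.

Let $\Delta_a>0$ and $\beta(\theta)\ge M^{-2}$, and put $s=\theta^*$. By (6), except with probability $2Me^{-L}$, the index of a best machine stays at least $s$ throughout the opening. Outside this exceptional event, $T_a<n_a$ implies

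$$F=\{T_a<M,\text{ and the index formed from the first }T_a\text{ outcomes of machine }a\text{ is at least }s\}.$$

For fixed $s$, the event $F$ is determined by the history of $S$.

Let $\theta'$ be $\theta$ with $\theta_a$ replaced by a number $t$ such that $(1-s)/(2M)\le t-s\le(1-s)/M$. On $F$, the likelihood ratio of $\theta_a$ to $s$ is at most $e^L$. This follows from the definition of the index if the frequency is at most $s$, and otherwise the ratio is at most 1. The likelihood ratio of $s$ to $t$ is at most $(1-1/M)^{1-M}\le e$. Hence

$$P_\theta(F)\le e^{L+1}P_{\theta'}(F)\le\frac{e^{L+1}\,r_S(\theta')}{(N-M)(t-s)} .$$

Both $t-s$ and the length of the range of $t$ are at least $M^{-3}/2$, and $f(\theta')\ge M^{-C}$. Averaging over $t$ gives

$$P_\theta(F)\le M^Ce^{-\ell}\int_0^1r_S(\theta')f(\theta')\,dt .$$

The integral of the right side over $\theta$ is $M^Ce^{-\ell}R_N(f)=o(1/M)$. ∎

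## §4. The Position After the Opening

Call $\theta$ *compatible* with $\omega$ if its coordinates are positive, $1/m\le\theta^*\le1-1/m$, and

$$jI(x_{a,j},\theta_a)\le\ell\qquad\text{for all }a\text{ and }1\le j\le n_a .$$

In this section we fix a compatible pair and write $s=\theta^*$. The point $\theta$ serves only as a reference for estimating the number $R_N(fQ)$. The unknown vector of probabilities is denoted by $t$.

Let $A=\{a:n_a\ge m\}$, which is not empty. Put $Q_A=\prod_{a\in A}Q_a$ and $\sigma=\max_{a\in A}t_a$. In this section $b$ always denotes a machine outside $A$. We shall show that the remaining problem separates into a problem on $A$, in which $f$ is only a constant factor, and one stopping problem for each $b$.

Call $t_a$ *typical* if $n_aI(x_a,t_a)\le\ell$, and call $t$ typical if all its coordinates are. By (7), $t$ is atypical with $Q$-probability at most $CMe^{-\ell}$. Put

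$$Z=\int G(t)\,\big(\lambda^{-3}+\mathbf 1\{t\text{ atypical}\}\big)\,dQ .$$

This number depends only on $\omega$. By Lemma 1 and (6),

$$\lambda^{-3}R_N(Q_A)\le Z,\qquad \bar EZ\le C\lambda^2(\lambda^{-3}+Me^{-\ell})\to0. \tag{8}$$

When a single $b$ is under discussion, we write $p=\theta_b$ and $I=I(p,s)$, and drop the subscript $b$ from other quantities. Part (b) below shows that $p<s$. Let $Y_j$ and $\psi=\psi_b$ be as in §2, and let $X_j$ count the successes in the next $j$ outcomes of machine $b$. Put

$$k=\lceil\lambda^{1/4}/I\rceil,\qquad\Psi=\int(t_b-s)^+dQ_b,\qquad y_b=\log(N\Psi/w_b),$$

$$V_b=\{t_b\ge s:\ n\,(I(x,t_b)-I(x,s))\le\ell\}.$$

**Lemma 4.**

*(a) Every $n_a\ge1$, and $Q(\sigma<s-\gamma)\le N^{-3}$. The events $\{t^*>s+\gamma\}$ and $\{t_b>s-2\gamma\}$ each have $Q$-probability at most $N^{-9/10}$.*

*(b) $n\,d(p,s)^2\ge c\lambda/h^2$. Consequently $n\ge c\lambda/h^2$, $\Delta\ge1/m$, and $1/(2m)\le w\le\varepsilon m$.*

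*(c) $kI\le2\lambda^{1/4}$, $k/n\le Ch^2\lambda^{-3/4}$, and $P_p(Y_k<\lambda^{1/5})\le1/\lambda$. If $t_b$ is typical, then $|t_b-p|\le\varepsilon\Delta$, and the laws of $k$ outcomes under $t_b$ and $p$ differ by at most $\lambda^{-1/3}$ in total variation.*

*(d) $\lambda-nI(x,s)-Ch^2\le y_b\le2\ell$. If $|s'-s|\le\gamma$, the $Q_b$-integral of $(t_b-s')^+$ is $(1+O(1/m))\Psi$ over $V_b$ and $O(\Psi/m)$ over its complement.*

*(e) Let $t_b\in V_b$. Then $t_b-s\le\varepsilon$. A sequence of $j\le k$ outcomes with $js-X_j\le2k\Delta$ is at least $1-\varepsilon$ times as probable under $t_b$ as under $s$.*

*Proof:* (a) By compatibility, the index of a best machine is always at least $s$. By (3), the index of machine $a$ after $j$ trials is at most $\theta_a+\sqrt{2\lambda/j}$. Apply this to the machine used last, which had the largest index after $M-1$ of its own trials. Its parameter is at least $s-\gamma/4$, its final frequency is at least $s-\gamma/2$, and every final index is at most $s+\gamma/4<1$.

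It follows that every $n_a\ge1$, and (7) gives $Q(\sigma<s-\gamma)\le(M+1)e^{-M\gamma^2/2}\le N^{-3}$. Also $x_a<s+\gamma$ and $n_aI(x_a,s+\gamma)\ge L$ for all $a$. With (7) this gives the bound for $t^*$.

For $b\notin A$ and $|q-s|\le2\gamma$, we have $n|\partial I(x,q)/\partial q|\le4m^2$. Thus $nI(x,q)$ varies by at most 1 on this interval, and is at least $L-1$ there. Hence $x<s-2\gamma$, and (7) gives the bound for $t_b$.

(b) By (4), $nd(x,s)^2\ge c\lambda/h^2$, while $nd(x,p)^2\le\ell$. The triangle inequality gives the first assertion. The others follow from $d(p,s)^2\le2\Delta\le2$, from $n<m$, and from $s(1-s)\le w\le1/(2\Delta)$.

(c) The bounds on $k$ follow from $I\le\log m$ and $nI\ge c\lambda/h^2$. By (4),

$$E_pe^{-Y_k/2}=(1-d(p,s)^2/2)^k\le\exp(-c\lambda^{1/4}/h^2),$$

and Markov's inequality gives the bound for $Y_k$. For typical $t_b$ we have $d(t_b,p)^2\le4\ell/n\le\varepsilon\,d(p,s)^2$, so (5) gives $|t_b-p|\le\varepsilon\Delta$. The total variation is at most $\sqrt{4k\ell/n}\le\lambda^{-1/3}$.

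(d) The density $q_b$ decreases to the right of $x$, and $q_b(t)\ge q_b(s)\big((1-t)/(1-s)\big)^n$ for $t\ge s$. Therefore

$$c\,m^{-4}q_b(s)\le\Psi\le q_b(s).$$

Together with (7), (b), and $nI(x,s)\ge L-1$, this gives the bounds for $y_b$. Replacing $s'$ by $s$ changes either integral by at most $\gamma q_b(s-\gamma)\le e\gamma q_b(s)\le C\Psi/m$. The part of $\Psi$ to the right of $V_b$ is at most $e^{-\ell}q_b(s)\le\Psi/m$.

(e) Put $\kappa=\log\dfrac{t_b(1-s)}{s(1-t_b)}\ge0$. Then

$$I(x,t_b)-I(x,s)=I(s,t_b)+(s-x)\kappa .$$

Since $x$ is typical, $s-x\ge\Delta/2$. Hence $nI(s,t_b)\le\ell$ and $n\Delta\kappa\le2\ell$. The first inequality gives $t_b-s\le\varepsilon$. The logarithm of the likelihood ratio of $s$ to $t_b$ is $jI(s,t_b)+(js-X_j)\kappa\le5k\ell/n\le\varepsilon$. ∎

We now remove the dependence of $f$ on the coordinates in $A$. Let $\tilde f(t)$ be the value of $f$ when $t_a$ is replaced by $x_a$ for each $a\in A$, and put $f_\pm=(\tilde f\pm\lambda^{-3})^+$.

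Outside a set of $Q$-measure $N^{-3}$, we have $|t_a-x_a|\le2\sqrt{\lambda/m}$ for all $a\in A$, and so $f_-\le f\le f_+$. Since regret never exceeds $N$,

$$R_N(f_-Q)-\varepsilon\le R_N(fQ)\le R_N(f_+Q)+\varepsilon,\qquad\int f_\pm\,dQ=\int f\,dQ+O(\lambda^{-3}). \tag{9}$$

By Lemma 4 and Hölder continuity, we can fix $\eta=\lambda^{-c}$ so that the following hold.

- If all coordinates outside $A$ are typical, then $|f_\pm(t)-f(\theta)|\le\eta$.
- If $t_b\in V_b$ and the other coordinates outside $A$ are typical, then $|f_\pm(t)-f^b(\theta)|\le\eta$.

Put $\zeta=\eta^{1/(2B)}$. When $\beta(\theta)\ge\zeta$, both $f(\theta)$ and $f^b(\theta)$ are at least $\sqrt\eta/B$.

**Lemma 5.** *Put $\varphi_0=f(\theta)+\eta$, $\varphi_b=f^b(\theta)+\eta$, and $z_b=y_b+\log(\varphi_b/\varphi_0)$. Then*

$$R_N(f_+Q)\le R_N(Q_A)\int f_+\,dQ+\varphi_0\sum_bw_b\psi_b(z_b)+\varepsilon\Big(1+\sum_bw_b\Big)+CZ .$$

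*Proof:* Note that $z_b\le3\ell<\lambda^{1/5}$, and so $\psi_b(z_b)\le C\ell$.

Test each $b$ in turn, using at most ten blocks of $k$ trials. Let $\tau$ be the optimal time of Lemma 2 for $z_b$. If $\tau\le k$, discard $b$ at time $\tau$. Otherwise discard it after the first of the nine further blocks whose own log likelihood ratio is at least $\lambda^{1/5}$, if there is one. If every $b$ is discarded, finish with the $N$-trial Bayes strategy for $Q_A$, truncated. Otherwise finish with the safe strategy on all the machines.

Let $\nu_b\le10k\le m$ be the length of the test of $b$. Let $r'$ be the regret, relative to $\sigma$, of the Bayes strategy for $Q_A$. Since $t^*-\sigma\le\sum_b(t_b-\sigma)^+$, the regret at $t$ is at most

$$r'+\sum_b\Big[(t^*-t_b)E_t\nu_b+N(t_b-\sigma)^+P_t(b\text{ discarded})+G(t)P_t(b\text{ kept})\Big].$$

We integrate against $f_+Q$. Since $f_+$ does not depend on the coordinates in $A$, the term $r'$ gives $R_N(Q_A)\int f_+\,dQ$.

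If $t_b$ is typical, Lemma 4(c) shows that each block has log likelihood ratio below $\lambda^{1/5}$ with probability at most $2\lambda^{-1/3}$. Hence $P_t(b\text{ kept})\le C\lambda^{-3}$, and the last term in brackets contributes at most $CZ$. Also

$$E_t\nu_b\le E_p\tau+19k\lambda^{-1/3}\le E_p\tau+\varepsilon/I .$$

In the first term in brackets, the set where $t$ is atypical or $t^*>s+\gamma$ contributes at most $\varepsilon$. Elsewhere $t^*-t_b\le(1+\varepsilon)\Delta$, and the contribution is at most

$$(1+\varepsilon)\,\varphi_0w\,(IE_p\tau+\varepsilon). \tag{10}$$

In the middle term, the set $\sigma<s-\gamma$ contributes at most $\varepsilon$. Elsewhere only $t_b\ge s-\gamma$ matters. Changing a success to a failure cannot prevent a discard, so for these $t_b$

$$P_t(b\text{ discarded})\le P_{s-\gamma}(b\text{ discarded})\le(1+m\gamma)^m\big(P_s(\tau<\infty)+9e^{-\lambda^{1/5}}\big).$$

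By Lemma 4(d), and since $\varphi_b\ge\eta$,

$$N\int(t_b-s+\gamma)^+f_+\,dQ\le N\Psi\,(\varphi_b+C/m)\le(1+\varepsilon)\,\varphi_0w\,e^{z_b}.$$

Thus this part contributes at most $(1+\varepsilon)\varphi_0w\,(e^{z_b}P_s(\tau<\infty)+\varepsilon)$. Adding (10) and using the optimality of $\tau$ proves the lemma. ∎

**Lemma 6.** *For every compatible $\theta$,*

$$R_N(f_-Q)\ge R_N(Q_A)\int f_-\,dQ-\varepsilon-CZ .$$

*If $\beta(\theta)\ge\zeta$, put $\varphi_0=f(\theta)-\eta$, $\varphi_b=f^b(\theta)-\eta$, and $z_b=y_b+\log(\varphi_b/\varphi_0)$. Then $\sum_bw_b(\varphi_0\psi_b(z_b)-\varepsilon)$ may be added to the right side.*

*Proof:* Take a nonrandomized Bayes strategy for $f_-Q$, and put

$$r_A=\sum_{a\in A}(\sigma-t_a)E_tT_a,\qquad r_b=(\sigma-t_b)^+E_tT_b+(t_b-\sigma)^+(N-E_tT_b).$$

Its regret is exactly

$$r_A+\sum_br_b-N\Big[\sum_b(t_b-\sigma)^+-(t^*-\sigma)\Big].$$

The bracket vanishes unless two of the $t_b$ exceed $\sigma$. By Lemma 4(a) and independence under $Q$, this has probability at most $CN^{-9/5}$. Therefore, with $U=\sum_b\int r_bf_-\,dQ\ge0$,

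$$R_N(f_-Q)\ge\int r_Af_-\,dQ+U-\varepsilon. \tag{11}$$

We first bound the term in $r_A$. Let $j_0=\lceil N^{3/4}\rceil$. Outside a set of $Q$-measure $CN^{-9/10}$, every $\sigma-t_b$ is at least $\gamma$. Markov's inequality gives

$$\int P_t\Big(\sum_bT_b>j_0\Big)f_-\,dQ\le CN^{-9/10}+\frac{U}{\gamma j_0}.$$

We may suppose that $\int f_-\,dQ>0$. Construct a strategy on $A$ alone as follows. Draw the coordinates outside $A$ from their normalized law under $f_-Q$, under which they are independent of those in $A$. Run the given strategy, simulating the outcomes of the machines outside $A$. If the number of simulated trials exceeds $j_0$, change to the safe strategy on $A$.

This procedure provides at least $N-j_0$ real trials. Since $G\le C\sqrt{N\lambda}$,

$$R_{N-j_0}(Q_A)\int f_-\,dQ\le\int r_Af_-\,dQ+\varepsilon+\varepsilon U .$$

By Lemma 1(ii) and (8), $R_{N-j_0}(Q_A)\ge R_N(Q_A)-Z$. Hence (11) gives

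$$R_N(f_-Q)\ge R_N(Q_A)\int f_-\,dQ+(1-\varepsilon)U-\varepsilon-CZ. \tag{12}$$

This proves the first assertion.

Now let $\beta(\theta)\ge\zeta$, so that $z_b\le3\ell$. Fix $b$. Condition on the other coordinates of $t$ and on the whole outcome sequences of the other machines. With probability at least $1-\varepsilon$, those coordinates are typical and $|\sigma-s|\le\gamma$. We keep only this case.

Under this conditioning, $T=T_b$ is a stopping time for the outcomes of machine $b$. Put

$$\nu=\min(T,k),\qquad F=\{T<k,\ \ Ts-X_T\le2k\Delta\}.$$

Integrate the first term of $r_b$ over typical $t_b$, using Lemma 4(c). Integrate the second over $V_b$, using Lemma 4(d) and (e). Since $\varphi_bN\Psi=\varphi_0we^{z_b}$, the conditional contribution to $U$ is at least

$$(1-\varepsilon)\,\varphi_0w\,\big[IE_p\nu+e^{z_b}P_s(F)-\varepsilon\big]. \tag{13}$$

By Lemma 2(ii), $\psi(z_b)\le IE_p\nu+E_p\psi(z_b-Y_\nu)$. We divide the last expectation into three parts.

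On $F$, the bound $\psi(y)\le e^y$ gives at most $e^{z_b}P_s(F)$. On $\{\nu=k,\ Y_k\ge\lambda^{1/5}\}$, the same bound gives at most $\varepsilon$.

On the remaining event, either $Y_k<\lambda^{1/5}$ or $\max_{j\le k}(jp-X_j)>k\Delta$. By Kolmogorov's inequality, (5), and (4), its probability is at most

$$\frac1\lambda+\frac{p(1-p)}{k\Delta^2}\le\frac1\lambda+\frac{C}{k\,d(p,s)^2}\le\varepsilon .$$

There we use $\psi(z_b-Y_\nu)\le C\ell+\sup_j(-Y_j)$. Since $e^{-Y_j}$ is a martingale of mean 1 under $p$, the supremum exceeds $z$ with probability at most $e^{-z}$. By the Schwarz inequality, this third part is also at most $\varepsilon$.

The bracket in (13) is therefore at least $\psi(z_b)-\varepsilon$. Since $\psi(z_b)\le C\ell$, substitution in (12) completes the proof. ∎

We combine the two lemmas. If $\beta(\theta)\ge\zeta$, then in both of them $\varphi_0=f(\theta)+O(\varepsilon)$ and $z_b=y_b+\delta_b+O(\varepsilon)$, and $\psi_b$ has Lipschitz constant at most $Ch^2$. For every compatible $\theta$, Lemma 2(i) and the inequality $f\delta_b^+\le f^b$ give $0\le f(\theta)\psi_b(y_b+\delta_b)\le C\ell$. Put

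$$W(\omega)=R_N(fQ)-R_N(Q_A)\int f\,dQ .$$

Using (8) and (9), we obtain for every compatible pair

$$\Big|W(\omega)-f(\theta)\sum_{b\notin A}w_b\psi_b(y_b+\delta_b)\Big|\le\big(\varepsilon+C\ell\,\mathbf 1\{\beta(\theta)<\zeta\}\big)\sum_{b\notin A}w_b+\varepsilon+CZ. \tag{14}$$

## §5. The Cost of a Wrong Prior

**Theorem 1.** *Fix $K\ge2$. There are functions $\Lambda_N$ on $[0,1]^K$, not depending on the prior, such that*

$$R_N(f)=\int\Lambda_Nf\,d\theta+H(f)+o(1)\qquad(N\to\infty),$$

*uniformly on each class $\mathcal F(\alpha,B)$.*

*Proof:* Let $\mathcal C$ be the event that the true $\theta$ is compatible with $\omega$. Let $\Omega$ be the set of histories compatible with at least one point. By (6), if $\beta(\theta)\ge1/m$, then $\mathcal C$ fails with $P_\theta$-probability at most $2KMe^{-\ell}$. Hence $\bar P(\mathcal C^c)\le C/m$, and Lemma 1 gives

$$\bar E[R_N(fQ);\ \omega\notin\Omega]\le B\,\bar E[G(\theta);\ \omega\notin\Omega]\le B\,\bar E[G(\theta);\ \mathcal C^c]\le C\lambda^2/m\to0 .$$

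If $\omega\in\Omega$, apply (14) with any compatible point. By Lemma 4(b), $|W|\le\varepsilon m+CZ$. With (8), this gives $\bar E[|W|;\ \omega\in\Omega,\ \mathcal C^c]\to0$.

On $\mathcal C$ we apply (14) with the true $\theta$. For $b\notin A$ we have $\Delta_b\ge1/m$. Integrating as in Lemma 1,

$$\int_{\Delta_b\ge1/m}w_b\,d\theta\le Ch^2,\qquad\int_{\Delta_b\ge1/m,\ \beta<\zeta}w_b\,d\theta\le C\zeta h^2 .$$

So the expectation over $\mathcal C$ of the right side of (14) tends to zero.

Now define

$$\Lambda_N(\theta)=E_\theta\Big[\sum_a\Delta_an_a+\mathbf 1_\Omega R_N(Q_A)+\mathbf 1_{\mathcal C}\sum_{b\notin A}w_b\psi_b(y_b)\Big].$$

Nothing in this expression involves $f$, $\alpha$, or $B$. Since $\int f\,dQ=\bar E[f(\theta)\mid\omega]$, Lemma 3 and the preceding estimates give, uniformly in $f$,

$$R_N(f)-\int\Lambda_Nf\,d\theta=\sum_{b=1}^K\int w_bf\,E_\theta\big[\psi_b(y_b+\delta_b)-\psi_b(y_b);\ \mathcal C,\ b\notin A\big]\,d\theta+o(1). \tag{15}$$

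By Lemma 2(iii) and (2), the integrand is bounded in absolute value by the integrable function $C\Delta_b^{\alpha-1}\log^2(2/\beta)$. It remains to show that, for almost every $\theta$ with $\Delta_b>0$, the expectation in (15) is $\delta_b+o(1)$ uniformly in $f$.

Fix an interior $\theta$ with $\Delta_b>0$ such that Lemma 2(iv) holds for $(\theta_b,\theta^*)$. Then $P_\theta(\mathcal C)\to1$. On $\mathcal C$, put $j=n_b-1$. When machine $b$ was last chosen its index was at least $s=\theta^*$, so $j\le2\lambda/\Delta_b^2$. Thus $b\notin A$ for large $N$.

By Lemma 4(b), $j\ge c\lambda/h^2$, and compatibility then gives $x_{b,j}<s$. Hence $jI(x_{b,j},s)\le L$. This quantity is the logarithm of the ratio of the maximum likelihood to the likelihood at $s$, so one more outcome raises it by at most $\log m$. Lemma 4(d) now gives

$$y_b\ge\ell-Ch^2\to\infty .$$

At this $\theta$, the number $\delta_b$ is bounded uniformly in $f$, by (2). Lemma 2(iv) shows that $\psi_b(y_b+\delta_b)-\psi_b(y_b)-\delta_b\to0$ uniformly on $\mathcal C$ and in $f$. Dominated convergence, applied along an arbitrary sequence $f_N\in\mathcal F(\alpha,B)$, completes the proof. ∎

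We have no closed form for $\Lambda_N$, which contains the whole problem of nearly tied machines. It cancels in all that follows.

**Theorem 2.** *Fix $K$, $\alpha$, and $B$. Let $f,g\in\mathcal F(\alpha,B)$, and let $S_N$ be any Bayes strategy for $g$ with $N$ trials. If $f\le Bg$, then $D(f,g)<\infty$ and*

$$\operatorname{Loss}_N(f,S_N)\to D(f,g),$$

*uniformly in $f$, $g$, and the choice of $S_N$. Without the condition $f\le Bg$, we still have $\liminf\operatorname{Loss}_N(f,S_N)\ge D(f,g)$.*

*Proof:* Let $v=f/g\le B$. Since $g(v^a-v)=f^a-f+v^a(g-g^a)$, we have $g|v^a-v|\le C\Delta_a^\alpha$. Together with (2) for $g$, this shows that

$$H_g(f)=\sum_a\int w_a\big[f\log(g^a/g)+g(v^a-v)\big]d\theta$$

converges absolutely. It is linear in $f$, and $H_g(g)=H(g)$. Since $u_a=v^a/v$,

$$D(f,g)=H_g(f)-H(f). \tag{16}$$

For $0<\rho\le1/(2B)$, the functions $g\pm\rho f$ lie in $\mathcal F(\alpha,2B)$. The integrand of $D(g\pm\rho f,g)$ is at most $C\rho^2w_ag(v^a-v)^2\le C\rho^2\Delta_a^{\alpha-1}$. Hence (16) gives

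$$H(g\pm\rho f)=H(g)\pm\rho H_g(f)+O(\rho^2). \tag{17}$$

The strategy $S_N$ is optimal for $g$ and is available for $g\pm\rho f$. Therefore

$$R_N(g\pm\rho f)\le R_N(g)\pm\rho\int r_{S_N}f\,d\theta. \tag{18}$$

Insert Theorem 1 and (17), with both signs. For fixed $\rho$ we find

$$\Big|\int(r_{S_N}-\Lambda_N)f\,d\theta-H_g(f)\Big|\le C\rho+o(1),$$

uniformly. Let $N\to\infty$ and then $\rho\to0$. Subtracting the expansion of $R_N(f)$ and using (16) proves the first assertion.

For the second, put $g_\rho=g+\rho f$, which dominates a multiple of each of $f$ and $g$. Since $D(g,g_\rho)\ge0$, we have $H(g_\rho)-H(g)\ge\rho H_{g_\rho}(f)$. The upper sign in (18) and Theorem 1 then give $\liminf\operatorname{Loss}_N(f,S_N)\ge D(f,g_\rho)$. Let $\rho\to0$ and apply Fatou's lemma. ∎

The formula has a simple reading. Before abandoning machine $a$, the statistician must guard against the alternative $\theta^a$, and each unit of log likelihood against it costs $w_a$ successes. The wrong prior asks for $\log u_a$ fewer units than the right one. This saves $w_a\log u_a$ in sampling and adds $w_a(u_a-1)$ to the cost of mistaken abandonment.

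**Example 1.** For $g=1$ the condition $f\le Bg$ is automatic. Thus one dynamic program, for independent uniform priors, solves the problem for every regular density $f$ with loss $D(f,1)+o(1)$.

If $\log f$ has Lipschitz constant $\kappa$ in each coordinate, then $|\log u_a|\le\kappa\Delta_a$, and (2) gives

$$D(f,1)\le\tfrac12(K-1)(e^\kappa-1-\kappa).$$

For two machines and $\kappa=1$, this is less than $0.36$ of a success over the whole experiment.

**Example 2.** For regular $f$ and $g$, we have $D(f,g)=0$ exactly when $f/g$ depends only on $\theta^*$ in the open cube. Indeed, $D=0$ means that $v(\theta)=v(\theta^a)$ for all $a$, and repeated use of this identity gives $v(\theta)=v(\theta^*,\dots,\theta^*)$. Under the hypotheses of Theorem 2, an error in the law of the best probability costs nothing in the limit. Only the conditional law of $\theta$ given $\theta^*$ matters.

**Example 3.** Let $f$ be regular. Suppose that before play the statistician sees a signal which takes finitely many values $i$, with regular probabilities $\pi_i(\theta)$. The gain in expected successes is $R_N(f)-\sum_iR_N(f\pi_i)$. By Theorem 1 it tends to

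$$\sum_a\int w_a(\theta)\sum_i\pi_i(\theta)\log\frac{\pi_i(\theta)}{\pi_i(\theta^a)}\ f(\theta)\,d\theta .$$

If the signal is one free outcome of machine 1, this reduces to $\int\Delta_1f\,d\theta$, the cost of the one trial that is saved.

**Example 4.** Some condition such as $f\le Bg$ is needed for bounded loss. Take $K=2$, $f=1$, and $g=2(1-\theta_1)$. Where $\theta_1<\theta_2$,

$$u_1=\frac{1-\theta_1}{1-\theta_2},\qquad w_1\ge\frac{\Delta_1}{\log(1/(1-\theta_2))},$$

so $D(f,g)=\infty$. On the other hand $D(g,f)<\infty$. Starting from the uniform prior, forgetting one real failure has a bounded cost, while the cost of believing in one fictitious failure tends to infinity.

## §6. The Game in Which the Prior Is Not Announced

In the last game proposed in [6], nature chooses a prior with prescribed means, and the statistician's decisions may depend only on the observations. If the payoff is the expected number of successes, always using the machine with the larger mean is already minimax, since nature can put all its mass at the vector of means. We therefore change the payoff and charge the statistician $\operatorname{Loss}_N(f,S)$, the part of the shortfall that knowledge of the prior would have removed.

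For a family $\mathcal P$ of densities, put

$$\Gamma_N=\min_S\sup_{f\in\mathcal P}\operatorname{Loss}_N(f,S),$$

where $S$ may be randomized.

**Theorem 3.** *Let $\mathcal P$ be a nonempty family of probability densities in $\mathcal F(\alpha,B)$. Then*

$$\Gamma_N\to\Gamma=\sup\sum_i\mu_i\,D\Big(f_i,\ \sum_j\mu_jf_j\Big)<\infty,$$

*where the supremum is over finite mixtures of members $f_i$ of $\mathcal P$ with weights $\mu_i>0$.*

*Suppose also that $\mathcal P$ is closed under uniform convergence and that its members are at least $1/B$. Then its closed convex hull contains a density $g$, not depending on $N$, with $\sup_{f\in\mathcal P}D(f,g)=\Gamma$. Every Bayes strategy for $g$ is minimax to within $o(1)$.*

*Proof:* The statistician has finitely many pure strategies, and the payoff is bounded. The minimax theorem gives

$$\Gamma_N=\sup\Big[R_N\Big(\sum_i\mu_if_i\Big)-\sum_i\mu_iR_N(f_i)\Big].$$

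The class $\mathcal F(\alpha,B)$ is convex, so Theorem 1 allows us to replace $R_N$ by $H$ with a uniform error $o(1)$. The resulting expression is bounded, and by (16) it is the one defining $\Gamma$.

Under the further hypotheses $\mathcal P$ is compact, by the Arzelà–Ascoli theorem. The functional $H(\int f\,d\mu)-\int H(f)\,d\mu$ is weakly continuous on the probability measures on $\mathcal P$. It therefore attains its supremum $\Gamma$ at some $\mu$. Put $g=\int f\,d\mu$.

For $f\in\mathcal P$, mix $\mu$ with the point mass at $f$, with weights $1-\rho$ and $\rho$. By (16), (17), and the homogeneity of $H$, the functional becomes

$$(1-\rho)\Gamma+\rho D(f,g)+O(\rho^2).$$

Hence $D(f,g)\le\Gamma$. Since $f\le B^2g$, Theorem 2 shows that the greatest loss over $\mathcal P$ of a Bayes strategy for $g$ tends to $\sup_fD(f,g)$. That greatest loss is at least $\Gamma_N$, so the limit equals $\Gamma$. ∎

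Finally, Hölder continuity cannot be weakened to continuity, whatever strategies are used.

**Theorem 4.** *Let $K\ge2$, and let $S_N$ be any sequence of strategies for $N$ trials. There is a continuous, strictly positive probability density $f$ on $[0,1]^K$ for which $\limsup\operatorname{Loss}_N(f,S_N)=\infty$.*

*Proof:* Suppose not. By homogeneity, $\sup_N\operatorname{Loss}_N(f,S_N)$ is then finite for every positive continuous function $f$. These functions form an open set in the uniform norm, and each $\operatorname{Loss}_N(\cdot,S_N)$ is continuous on it. By Baire's theorem, all the losses are bounded by one number $C_0$ on some ball in this set. We may take the ball to have a Lipschitz centre $g$ and radius $2\rho$.

For $0<\kappa<1/2$, put

$$g_\pm=g\pm\rho\min\{1,\ |\theta_1-\theta_2|/\kappa\}.$$

These functions are regular and lie in the ball. Averaging their losses gives

$$R_N(g)-\tfrac12R_N(g_+)-\tfrac12R_N(g_-)\le C_0 .$$

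By Theorem 1 and (16), the left side tends to $\frac12D(g_+,g)+\frac12D(g_-,g)$.

Consider the set where $\theta^*=\theta_2\in[\frac12,\frac34]$ and $\kappa\le\Delta_1\le\frac12$. There, for the pair $(g_+,g)$, the ratio $u_1=g/(g+\rho)$ is bounded away from 1. Also $w_1\ge3/(16\Delta_1)$, by (3). Hence $D(g_+,g)\ge c_0\log(1/(2\kappa))$, with $c_0>0$ independent of $\kappa$. For small $\kappa$ this exceeds $2C_0$, a contradiction. ∎
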